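# Fully Implicit Updates in Almost Linear Memory: Convex Minimization with $(\log 1/\epsilon)^{O(\log d)}$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully implicit update solves a convex program in each round. For general losses, the standard solvers either keep a $d\times d$ matrix or need a number of queries polynomial in $1/\epsilon$. In this paper we show that both costs can be avoided at once. For every fixed $\delta>0$ and all $2^{-d}\le\epsilon\le 1/d$, a randomized algorithm minimizes any $1$-Lipschitz convex function on the unit ball to accuracy $\epsilon$ with $O((d\log\frac1\epsilon)^{1+\delta})$ bits of memory. It uses $(\log\frac1\epsilon)^{O(\log d)}$ function values and bit operations. Thus the $\mathrm{poly}(1/\epsilon)$ lower bound for memory-limited feasibility problems does not extend to convex optimization. The main step stores a full preconditioner in a few points, from which the oracle can reproduce it.

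## 1 Introduction

Implicit updates are attractive in online learning because they tolerate large step sizes [5, 13]. Song, Liu, Liu, Jiang and Zhang [18] study fully implicit online learning (FIOL),

$$w_{t+1}=\arg\min_{w\in\Omega}\Big\{f_t(w)+r(w)+\frac1{2\eta_t}B_\psi(w,w_t)\Big\},\tag{1}$$

where $f_t$ is the loss, $r$ is the regularizer and $B_\psi$ is a Bregman divergence. For linear prediction they reduce (1) to a scalar equation. Bisection solves it with $O(d\log\frac1\epsilon)$ operations and a few vectors of memory. They leave other losses open.

For a general loss, (1) is a general convex program. The subgradient method stores one vector but needs $O(\epsilon^{-2})$ queries. Cutting-plane methods need only $O(d\log\frac d\epsilon)$ queries but store a matrix [19]. Woodworth and Srebro [20] posed the tradeoff between these two resources as an open problem. Recursive cutting planes [2] reduce the memory to $d^{1+\delta}$ numbers, at a query cost exponential in $d^{1-\delta}$. To our knowledge, for $e^{-d^{o(1)}}\le\epsilon\le d^{-1/2}$ no published method with $d^{2-\Omega(1)}$ bits improves the exponent in $\epsilon^{-2}$.

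The lower bounds of [15, 3, 4, 16] show that small memory costs extra queries, but they are all polynomial in $d$. Blanchard [1] proved much larger bounds for feasibility problems, with a separation oracle that may change its answers over time. There, for $\delta<1/4$ and $\epsilon\ge e^{-d^{o(1)}}$, a randomized algorithm with $d^{1+\delta}$ bits needs $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ queries. That work leaves open whether optimization has a similar lower bound.

In this paper we show that it does not, and we make three contributions. First, we minimize general convex functions in almost linear memory, with $d^{O(\log q)}$ queries at accuracy $\epsilon=d^{-q}$ for $2\le q\le d$. The subgradient method needs $d^{2q}$. Second, we obtain the same bounds for sampling from an ill-conditioned convex body. Third, we compute the update (1) for general Lipschitz losses, regularizers and divergences on a ball.

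The idea is that a preconditioner need not be stored if the oracle can reproduce it. We minimize an average of randomly shifted copies of a convex function, plus a random linear term. At the minimizer $z$, many of the shifted points lie where the function bends, and the gradients near them span many directions. All these gradients can be recomputed from $z$. A few such points improve the conditioning by any prescribed factor $G$, and finding them is a problem of condition number $G^{O(1)}$. A problem of condition number $R$ therefore reduces to polynomially many problems of condition number $\sqrt R$.

Blanchard [1, Section 3.1] observed that a point where many affine pieces meet gives renewed access to all of them. Our main lemma can be read as a version of this observation for arbitrary convex bodies. We also use randomized smoothing [8], preconditioning by gradient outer products [9], finite differences at random points [14], the growing sequence of bodies from [11], a Kac–Rice change of variables, and the sequential description of determinantal processes [12].

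## 2 Theory

**Table 1.** Convex minimization for $2^{-d}\le\epsilon\le1/d$, with $L=\log(d/\epsilon)$.

| Algorithm | Memory in bits | Queries |
|---|---|---|
| Subgradient method | $O(dL)$ | $O(\epsilon^{-2})$ |
| Cutting planes [19] | $O(d^2L)$ | $O(dL)$ |
| Recursive cutting planes [2] | $O(d^{1+\delta}L)$ | $(O(d^\delta L))^{d^{1-\delta}}$ |
| **This paper** | $O((dL)^{1+\delta})$ | $L^{O(\log d)}$ |

We first fix the notation and the model. Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ its unit ball, and $|x|_H=\sqrt{x^THx}$. Logarithms have base $2$. An *$R$-body* is a convex body $K$ with $\mathbb B\subseteq K\subseteq R\mathbb B$. Its gauge is $\phi(x)=\inf\{t>0:x\in tK\}$.

A *value oracle* takes a point and an integer $k$, and returns the function value within $2^{-k}$. A repeated query gets the same answer. *Memory* counts all writable bits, including scratch space. *Cost* counts oracle calls plus bit operations. As in [7], the random numbers are on a read-only tape that can be reread (see also Remark 1). Constants, including those in exponents, may depend on $\delta$.

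**Theorem 1.** *Fix $\delta>0$. Let $f$ be convex and $1$-Lipschitz on $\mathbb B\subset\mathbb R^d$, and let $0<\epsilon\le1/2$. Set*

$$n=2d\lceil\log(d/\epsilon)\rceil,\qquad p=2+\log_n(1/\epsilon).$$

*Given a value oracle for $f$, a randomized algorithm with memory $O(n^{1+\delta})$ and cost $n^{O(\log p)}$ finds $x\in\mathbb B$ such that $f(x)\le\min_{\mathbb B}f+\epsilon$ with probability at least $9/10$. Each coordinate of a query, and each answer, has $O(\log(d/\epsilon))$ bits.*

Here $n$ is essentially the number of bits in one iterate. Since only values are used, the theorem also holds for a first-order oracle.

**Corollary 1.** *Let $\Omega=\mathbb B$, let $f_t$ and $r$ be convex, let $\psi$ be $\alpha$-strongly convex, and let the objective in (1) be $\ell$-Lipschitz. Then $w_{t+1}$ can be found within distance $\epsilon_0$ with the guarantees of Theorem 1 for $\epsilon=\min\{\frac12,\frac{\alpha\epsilon_0^2}{4\eta_t\ell}\}$.*

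This follows because the objective is $\frac{\alpha}{2\eta_t}$-strongly convex. We derive Theorem 1 from a sampling result.

**Theorem 2.** *Fix $\delta,a>0$. Let $K\subset\mathbb R^d$ be an $R$-body, $R\ge2$, given by a value oracle for its gauge. Set $L=\lceil\log(dR)\rceil$, $n=2dL$ and $p=2+\log_nR$. There is an algorithm with memory $O(n^{1+\delta})$, cost $n^{O(\log p)}$ and oracle precision $O(L)$ bits whose output, under a suitable coupling, is within $2^{-aL}$ of a uniform point of $K$ except with probability $1/(100n)$.*

### 2.1 Storing a preconditioner in a few points

Fix an integer $s>1/\delta$. We may enlarge $n$ by a constant, so we assume throughout that $n$ is sufficiently large. In this subsection $d\le n$ is arbitrary. Let $C_1$ be a large absolute constant, and take

$$\rho=n^4,\quad N=\rho^{20},\quad \tau=\lceil C_1n^{1/s}\rceil,\quad G\ge\rho^{100},\quad\Lambda=G^{4^s},\quad\kappa\ge\sqrt G\,\Lambda .$$

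Suppose that a gauge $\phi$ and an unknown matrix $H$ satisfy

$$|x|_H/\rho\le\phi(x)\le|x|_H,\qquad\kappa^{-1}I\preceq H\preceq I.\tag{2}$$

Let $D\phi(x)$ be the vector of forward difference quotients of $\phi$ with step $\kappa^{-6}$. A *trial* consists of three steps, each with fresh randomness.

1. Draw $V_1,\dots,V_N$ uniformly from $\{\phi\le1\}$ and $\zeta_1,\dots,\zeta_N$ from $\mathcal N(0,1)$. Let $g$ be the projection onto $\mathbb B$ of $\rho^{-2}N^{-1/2}\sum_i\zeta_iD\phi(V_i)$.
2. Draw $\xi_1,\dots,\xi_N\sim\mathcal N(0,I)$. Let $z$ be any point that solves, to accuracy $\kappa^{-8}$,
$$\min_{|x|\le\kappa}\ \frac1N\sum_{i=1}^N\phi(x+\xi_i)-\langle g,x\rangle.\tag{3}$$
3. Draw $\xi''_1,\dots,\xi''_N\sim\mathcal N(0,I)$. With $\theta=\kappa^{-2}$, set $\xi_i'=\xi_i\cos\theta+\xi_i''\sin\theta$ and $y_i=D\phi(z+\xi_i')$.

Only $z$ has to be stored. Each $y_i$ can be recomputed from $z$ and the tape with $d+1$ oracle calls. Lemma 1 says that these vectors carry information about many directions at once.

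**Lemma 1.** *There is an absolute constant $c>0$ with the following property. Let $G\le\lambda\le\kappa^{1/4}$. Let $U$ be a fixed subspace of dimension $m$ on which $u^TH^{-1}u\le\lambda|u|^2$, and let $\Pi_U$ be the orthogonal projection onto it. With probability at least $c$, a trial satisfies*

$$\det\Big(I+\lambda^2\sum_{i=1}^N\Pi_UH^{-1/2}y_iy_i^TH^{-1/2}\Pi_U\Big)\ge\lambda^{cm}.$$

Repeating the trial covers every direction.

**Proposition 1.** *Run $s\tau$ trials and set*

$$M=\frac1G\Big(I+\Lambda\sum yy^T\Big),\tag{4}$$

*where the sum is over all their vectors $y_i$. Except with probability $\kappa^{-1}+se^{-n^{1/s}}$,*

$$H\preceq M\preceq\frac{2\kappa}G\,H.$$

By (2), the identity approximates $H$ within a factor $\kappa$. Proposition 1 improves this factor by $G/2$. Neither the number of stored points nor the number of terms in (4) depends on $G$. Both results are proved in the appendix.

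## 3 Computation

In this section we reduce minimization to sampling, and then build the sampler from Proposition 1.

### 3.1 The bisection reduction

**Lemma 2.** *Let $f$ and $\epsilon$ be as in Theorem 1, and let $0<\nu<1$. An $\epsilon$-minimizer can be found from $k=\lceil\log(4/\epsilon)\rceil$ uniform samples, with failure probability at most $k\nu$. The samples are taken from $R$-bodies in $\mathbb R^{d+1}$ with $R=48(d+1)/(\nu\epsilon)$.*

*Proof.* Assume $f(0)=0$ and put $h=8(d+1)/(\nu\epsilon)$. For $v\in[-1,0]$ let

$$K_v=\{(x,t):\ |x|\le t\le h,\ \ t\,(f(x/t)-v)\le2\},$$

with the origin included. This set is convex, because the perspective of a convex function is convex. It contains the cone $|x|\le t\le1$, and hence the ball of radius $1/3$ about $(0,1/2)$. After translation and scaling it is a $6h$-body. The last constraint has slack at least $3/2$ at $(0,1/2)$, so the gauge can be computed by bisection from approximate values of $f$.

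Suppose $v\ge\min f=f(x^*)$. Then $(hx^*,h)\in K_v$. Shrink $K_v$ toward this point by the factor $1-\nu/(d+1)$. The shrunken copy has at least a fraction $1-\nu$ of the volume, and $t\ge8/\epsilon$ on it. So a uniform point satisfies $f(x/t)\le v+\epsilon/4$ with probability at least $1-\nu$.

Now bisect on $v\in[-1,0]$, starting with the candidate $0$. If the sample has $f(x/t)\le v+\epsilon/2$, make $v$ the upper end and $x/t$ the candidate. Otherwise make $v$ the lower end. Except with probability $k\nu$, the lower end never exceeds $\min f$, and the final candidate is $3\epsilon/4$-optimal. The remaining slack absorbs errors of size $R^{-O(1)}$ in the samples and values. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\nu=\epsilon/100$ and draw the samples by Theorem 2. Here $R=O(d/\epsilon^2)$, so $n$ and $p$ grow by at most constant factors. The total failure probability is below $1/10$. ∎

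### 3.2 The recursive sampler

We need two auxiliary routines. The first factors a matrix without storing it.

**Lemma 3.** *Let $R^{-O(1)}I\preceq M\preceq R^{O(1)}I$, and suppose a deterministic procedure returns any entry of $M$ to a requested precision. Let $M=CC^T$ be the Cholesky factorization and $S=C^{-T}$, so that $S\mathbb B=\{x:|x|_M\le1\}$. Any entry of $S$ can be computed to $k$ bits with $O(dk')$ bits of memory and $\mathrm{poly}(d,k')$ operations and calls. Here $k'=k+O(\log(dR))$ is the precision of the calls.*

*Proof.* On such matrices $M\mapsto S$ is Lipschitz with constant $(dR)^{O(1)}$, so we may round $M$ symmetrically to $k'$ bits. Let $D_i$ be the determinant of its leading $i\times i$ block, with $D_0=1$. For $j\le i$, the entry $(C^{-1})_{ij}$ is the $(i,j)$ cofactor of that block divided by $\sqrt{D_iD_{i-1}}$. It therefore suffices to compute determinants of integer matrices $X$ with $O(k')$-bit entries.

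Modulo a prime larger than $d$, compute $\operatorname{tr}X,\dots,\operatorname{tr}X^d$ by repeatedly multiplying each basis vector by $X$. Newton's identities then give $\det X$, as in [6]. This stores $O(d)$ residues. The determinant has $O(dk')$ bits, so incremental Chinese remaindering over primes of size $\mathrm{poly}(d,k')$ recovers it within the stated memory. ∎

The second routine is a known sampler for small $R$. The appendix gives the details.

**Lemma 4.** *An $R$-body can be sampled to accuracy $2^{-k}$, with coupling failure probability $\nu$, at cost $\mathrm{poly}(d,R,k,1/\nu)$. The sampler stores $O(d)$ numbers of $O(k+\log(dR/\nu))$ bits.*

The numbers $n,p,\rho,N,\tau$ are fixed by the initial call. Let $C_0$ be a large constant, and put

$$J=60(4^s+1),\qquad \Delta_0=n^{C_0\log p}\ge\rho^{100}.$$

---

**Algorithm 1.** $\mathrm{Sample}(K,R)$. Every recursive call has parameter $\sqrt R$.

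1. If $R<\Delta_0^J$, return a sample from Lemma 4 with $\nu=1/\Delta_0$.
2. Set $\Delta=R^{1/J}$, $G=\Delta^3$, $\Lambda=G^{4^s}$, $\kappa=36\rho^2\Delta^2\Lambda$, $c_0=0$ and $W_0=I$. Write $K_j=K\cap\Delta^j\mathbb B$.
3. For $j=1,\dots,J$:
   - (a) Draw $n$ points of $K_j$ by recursive calls on $W_{j-1}^{-1}(K_j-c_{j-1})$. Store the midpoint $c_j$ of $c_{j-1}$ and their mean.
   - (b) Let $W=W_{j-1}/(3\rho)$, and let $\phi$ be the gauge of $W^{-1}(K_j-c_j)$. Run $s\tau$ trials and store their points $z$. Draw the $V_i$ recursively, and solve (3) by Lemma 2 with $\nu=1/\Delta$ and recursive samples.
   - (c) Define $W_j=WS$, where $S$ is the matrix of Lemma 3 for $M$ in (4). None of these matrices is stored.
4. Draw $x$ recursively from $W_J^{-1}(K-c_J)$, and return $c_J+W_Jx$.

---

*Proof of Theorem 2.* The recursion has depth at most $\lceil\log p\rceil$, and each level adds at most one dimension. So the dimension, which we still call $d$, stays below $n$.

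**The loop invariant.** Suppose first that the recursive calls return rounded versions of exact uniform samples. We show that

$$W_j\mathbb B\subseteq K_j-c_j\subseteq\sqrt\Lambda\,W_j\mathbb B.\tag{5}$$

This holds for $j=0$, since $K_0=\mathbb B$. Assume it for $j-1$ and put $E=W_{j-1}\mathbb B$. We have $K_{j-1}\subseteq K_j\subseteq\Delta K_{j-1}$. Hence $c_{j-1}+E\subseteq K_j$, and $K_j-x\subseteq2\Delta\sqrt\Lambda E$ for every $x\in K_j$. So the body in step (a) is a $2\Delta\sqrt\Lambda$-body.

By John's theorem, $x_0+E_0\subseteq K_j\subseteq x_0+dE_0$ for some point $x_0$ and some ellipsoid $E_0$ centered at the origin. A uniform point lies in $(1-\frac1{2d})K_j+\frac1{2d}x_0$ with probability at least $1/2$. So one of the $n$ points does, except with probability $2^{-n}$. By convexity, $K_j-c_j$ then contains both $E_0/(4dn)$ and $E/2$.

Since $dE_0$ and $\sqrt\Lambda E$ contain $\mathbb B$, we may round $c_j$ to accuracy $R^{-O(1)}$ and still have, for $E^*=E_0/(8dn)$,

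$$E^*\subseteq K_j-c_j\subseteq\rho E^*,\qquad E/3\subseteq K_j-c_j\subseteq2\Delta\sqrt\Lambda E .$$

It follows that $\mathbb B\subseteq W^{-1}E^*\subseteq\sqrt\kappa\,\mathbb B$. Thus (2) holds for the matrix $H$ whose unit ball is $W^{-1}E^*$. Proposition 1 gives

$$W_j\mathbb B\subseteq E^*\subseteq\sqrt{2\kappa/G}\;W_j\mathbb B .$$

Since $\rho^2\cdot2\kappa/G=72\rho^4\Lambda/\Delta\le\Lambda$, this proves (5).

**The recursive calls.** Rescale (3) to a $1$-Lipschitz function on $\mathbb B$ and solve it to accuracy $\kappa^{-9}/4$. This leaves room for rounding errors in $g$. By Lemma 2, it requires samples from $\kappa^{10}$-bodies. All the other calls are also on $\kappa^{10}$-bodies. Since $\kappa\le G\Lambda=\Delta^{3(4^s+1)}$, we have $\kappa^{10}\le\sqrt R$, as required.

**The failure probability.** A call makes at most $n^C$ recursive calls, where $C$ does not depend on $C_0$. Couple each of them, conditionally on the past, with an exact sample. Apart from these couplings, a call fails with probability at most $n^C/\Delta_0+O(e^{-n^{1/s}}+2^{-n})$. There are $n^{O(\log p)}$ calls in total, and $p=O(n)$. For large $C_0$, the total failure probability is below $1/(100n)$. We abort any run that exceeds the resource bounds below, which happens only after a failure.

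**The cost.** The matrices $W_j$ are exact real matrices, defined by the stored points, the tape and the exact gauge. So every recursive call concerns an exactly convex body, and we only need to approximate its gauge deterministically.

The gauge of a translate of $K_j$ is computed by bisection. An entry of (4) needs $n^{O(1)}$ such evaluations and multiplications by $W_{j-1}$. By Lemma 3, a multiplication by $W_j$ therefore needs $n^{O(1)}$ multiplications by $W_{j-1}$. Since $J$ is constant, every oracle call of a child is answered at cost $n^{O(1)}$. The total cost $T$ satisfies

$$T(R)\le n^{O(1)}\,T(\sqrt R).$$

At the leaves the cost is $\Delta_0^{O(1)}$. Hence $T(R)=n^{O(\log p)}$.

**The precision and memory.** By (5), the matrices $W_j$ and their inverses have norm $R^{O(1)}$. The centers are at distance $R^{-O(1)}$ or more from the boundary. A Gaussian coordinate larger than $n$ is so unlikely that we count it as a failure. Each operation above thus amplifies errors by at most $R^{O(1)}$, and within one call these operations are nested to depth $O(J)$. So a level with parameter $R$ adds $O(\log R)$ bits to the precision. These terms sum geometrically, and $\log\Delta_0=O(L)$. Hence $O(L)$ bits per number suffice throughout.

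One level stores $O(Js\tau)$ points and $O(J)$ workspaces for Lemma 3. All sums are accumulated one term at a time. Allowing for the added dimensions, a point or a workspace takes $O(n\log n)$ bits. The total is $O(n^{1+1/s}\log^2n)=O(n^{1+\delta})$. ∎

**Remark 1.** The model of [1] allows arbitrary computation between queries, but only fresh random bits. There the tape can be removed by Newman's argument [17]. Our queries have $O(n)$ bits, so there are only $2^{2^{O(n)}}$ possible tables of oracle answers. By Hoeffding's inequality, some fixed list of $2^{O(n)}$ tapes preserves the success probability up to $1/100$ for every table. The algorithm stores a random index into this list, which takes $O(n)$ bits.

## 4 Conclusion

We showed that general convex programs, and thus fully implicit updates, can be solved to high accuracy in almost linear memory without a polynomial dependence on $1/\epsilon$. Even accuracy $2^{-d}$ costs only $d^{O(\log d)}$. The result is theoretical: the constant in the exponent is large and grows exponentially with $1/\delta$. It remains open whether $\mathrm{poly}(d,\log\frac1\epsilon)$ queries suffice with this memory, whether $\delta$ can be taken to be zero, and whether randomness is needed.

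## References

[1] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

[2] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. NeurIPS, 2023.

[3] M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. COLT, 2023.

[4] X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.

[5] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. JMLR, 2006.

[6] L. Csanky. Fast parallel matrix inversion algorithms. SIAM J. Comput., 1976.

[7] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[8] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

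[9] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[10] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. JMLR, 2019.

[11] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM, 1991.

[12] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probability Surveys, 2006.

[13] B. Kulis, P. Bartlett. Implicit online learning. ICML, 2010.

[14] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[15] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[16] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

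[17] I. Newman. Private vs. common random bits in communication complexity. Inform. Process. Lett., 1991.

[18] C. Song, J. Liu, H. Liu, Y. Jiang, T. Zhang. Fully implicit online learning. arXiv, 2018.

[19] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 1996.

[20] B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.

## Appendix

We begin with a bound on second differences. Below, $o(1)$ refers to $n\to\infty$.

**Lemma 5.** *Let $h$ be convex and $\ell$-Lipschitz, and let $X$ be Gaussian with covariance at least $\sigma^2I$. For every vector $e$,*

$$\mathbb E[h(X+e)+h(X-e)-2h(X)]\le\ell|e|^2/\sigma .$$

*In particular, a forward difference quotient at $X$ with step $t$ has expected absolute error at most $\ell t/\sigma$.*

*Proof.* Let $\bar h(x)=\mathbb Eh(x+\sigma\zeta)$ with $\zeta\sim\mathcal N(0,I)$. For unit $u$, integration by parts gives

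$$u^T\nabla^2\bar h(x)u=\sigma^{-1}\mathbb E[\partial_uh(x+\sigma\zeta)\langle\zeta,u\rangle]\le\ell/\sigma.$$

The expectation in the lemma is an average of second differences of $\bar h$, which proves the first claim. The second follows because, by convexity, $h(X+e)-h(X)-\langle\nabla h(X),e\rangle$ lies between $0$ and the second difference. ∎

We apply this to the trials. Each point $z+\xi_i'$ has an independent Gaussian component with standard deviation $\sin\theta\ge\kappa^{-2}/2$. The uniform law on a body containing $\mathbb B$ changes by at most $d|v|$ in total variation under translation by $v$. So $V_i$ is within $d^{3/2}\kappa^{-2}$ in total variation of $V_i+\kappa^{-2}\zeta$. By Lemma 5 and Markov's inequality, except with probability $1/\kappa$, all difference vectors in all $s\tau$ trials satisfy

$$|H^{-1/2}(D\phi-\nabla\phi)|\le1/\kappa.\tag{6}$$

**Change of coordinates.** Until the end of the proof of Proposition 1, we multiply points by $H^{1/2}$ and gradients by $H^{-1/2}$, and keep their names. Then $|x|/\rho\le\phi(x)\le|x|$, and $\xi_i,\xi_i',\xi_i''$ have law $\mathcal N(0,H)$.

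Let $\phi_\sigma$ be the convolution of $\phi$ with $\mathcal N(0,\sigma^2I)$, where $\sigma$ is arbitrarily small. It appears only in the analysis. It is smooth, convex and $1$-Lipschitz, and $\phi\le\phi_\sigma\le\phi+\sigma\sqrt d$. Its Hessian is positive definite, since otherwise $\phi$ would be affine along some direction. Put

$$F(x)=\frac1N\sum_i\phi_\sigma(x+\xi_i),\qquad\bar F=\mathbb EF,\qquad A(x)=\nabla^2\bar F(x),\qquad b=\rho^{-9}\lambda^{-1/2}.$$

In the next two lemmas, $U$ is the subspace of Lemma 1, $x$ is a fixed point with $A=A(x)\succeq\rho^{-8}I$, and $(\xi,\xi',\xi'')$ is a copy of $(\xi_i,\xi_i',\xi_i'')$. Lemma 6 shows that where the function bends along $u$, a nearby gradient often has a visible component along $u$.

**Lemma 6.** *For every unit vector $u\in U$,*

$$\mathbb E\big[u^T\nabla^2\phi_\sigma(x+\xi)u\cdot\mathbf 1\{|\partial_u\phi_\sigma(x+\xi')|>b\}\big]\ge\tfrac14u^TAu .$$

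*Proof.* Let $a=\partial_u\phi_\sigma(x+\xi)$ and $a'=\partial_u\phi_\sigma(x+\xi')$. Integration by parts gives

$$\operatorname{tr}A=\mathbb E\langle H^{-1}\xi,\nabla\phi_\sigma(x+\xi)\rangle\le\sqrt{d\kappa}.$$

On the path $\xi\cos t+\xi''\sin t$, $0\le t\le\theta$, the position and the velocity are independent with law $\mathcal N(0,H)$. Hence $\mathbb E|a-a'|\le\theta\sqrt d\operatorname{tr}A$. Since $|a-a'|\le2$,

$$\mathbb E(a-a')^2\le2\theta d\sqrt\kappa\le b^2.$$

Define

$$\chi=(\min(a,a')-b)_+-(-\max(a,a')-b)_+ .$$

Then $|\chi-a|\le b+|a-a'|$, so $\mathbb E(\chi-a)^2\le4b^2$.

Let a dot denote the derivative when $\xi$ and $\xi'$ are both shifted along $u$. Convexity gives $\dot a,\dot a'\ge0$. Since $\chi$ vanishes unless both $|a|$ and $|a'|$ exceed $b$, almost surely

$$\dot\chi\le\dot a\,\mathbf 1\{|a'|>b\}+\dot a'\,\mathbf 1\{|a|>b\}.$$

The Gaussian score of this shift is $Z=u^TH^{-1}(\xi+\xi')/(1+\cos\theta)$, and $\mathbb EZ^2\le2\lambda$. The pair $(\xi,\xi')$ is exchangeable, so integration by parts gives

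$$2\,\mathbb E[\dot a\,\mathbf 1\{|a'|>b\}]\ge\mathbb E\dot\chi=\mathbb E[Z\chi]\ge\mathbb E[Za]-2b\sqrt{2\lambda}=u^TAu-2\sqrt2\,\rho^{-9}.$$

The right side is at least $u^TAu/2$. ∎

Let $\mathsf r(x)$ be the largest $r$ such that some $r$ of the vectors $\Pi_U\nabla\phi_\sigma(x+\xi_i')$ have Gram determinant at least $b^{2r}$. Thus $0\le\mathsf r(x)\le m$.

For $\omega=(\xi,\xi',k)$ with $k\in\{1,\dots,d\}$, define

$$v(\omega)=A^{-1/2}\,\nabla^2\phi_\sigma(x+\xi)^{1/2}e_k .$$

Let $\mu$ be the law of $(\xi,\xi')$ times counting measure on $k$. Then $\int vv^Td\mu=I$.

**Lemma 7.** *The function $\det(v(\omega_1),\dots,v(\omega_d))^2/d!$ is a probability density with respect to $\mu^d$. If the first $d$ pairs $(\xi_i,\xi_i')$ are drawn from it, then these pairs alone give $\mathbb E\,\mathsf r(x)\ge m/256$.*

*Proof.* Let $P_j$ project onto the span of $v(\omega_1),\dots,v(\omega_j)$. By Gram–Schmidt, the function is the product of the conditional densities $|(I-P_j)v(\omega_{j+1})|^2/(d-j)$ for $0\le j<d$. Each integrates to one. The conditional mean of $P_{j+1}-P_j$ is $(I-P_j)/(d-j)$, so $\mathbb EP_j=(j/d)I$.

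Scan the gradients $\nabla\phi_\sigma(x+\xi_i')$ in order. Let $U_j$ be the part of $U$ orthogonal to those accepted among the first $j$. Accept the next gradient if its projection onto $U_j$ is longer than $b$. Let $r$ be the number accepted in the first $q=\lceil d/8\rceil$ steps. Then $\mathsf r(x)\ge r$.

For $j<q$, let $\Sigma_j=\int vv^T\mathbf 1\{\text{accept at step }j+1\}\,d\mu$. Then $0\preceq\Sigma_j\preceq I$. By Lemma 6, $w^T\Sigma_jw\ge1/4$ for every unit $w\in A^{1/2}U_j$. For such $w$,

$$|\Sigma_j^{1/2}(I-P_j)w|^2\ge\tfrac12|\Sigma_j^{1/2}w|^2-|P_jw|^2\ge\tfrac18-|P_jw|^2 .$$

Sum over an orthonormal basis of $A^{1/2}U_j$, and let $\Pi$ project onto $A^{1/2}U$. The conditional probability of acceptance is

$$\frac{\operatorname{tr}\big((I-P_j)\Sigma_j(I-P_j)\big)}{d-j}\ge\frac1d\Big(\frac{\dim U_j}8-\operatorname{tr}(P_j\Pi)\Big).$$

Now use $\dim U_j\ge m-r$ and $\mathbb E\operatorname{tr}(P_j\Pi)=jm/d$, and sum over $j<q$:

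$$\mathbb Er\ge\frac qd\Big(\frac m{16}-\frac{\mathbb Er}8\Big).$$

Either $\mathbb Er\ge m/4$, or the right side is at least $m/256$. ∎

***Proof of Lemma 1.*** We may assume $m\ge1$.

*Step 1: the linear term.* Let $X$ have density proportional to $e^{-\phi}$. Integration by parts gives $\mathbb E[\nabla\phi(X)X^T]=I$. Since $\phi(X)$ has the $\mathrm{Gamma}(d)$ law, $\mathbb E|X|^2\le\rho^2d(d+1)\le\rho^3$. By Cauchy–Schwarz,

$$\mathbb E[\nabla\phi(X)\nabla\phi(X)^T]\succeq\rho^{-3}I.$$

The gradient depends only on the direction, and $X$ and $V_i$ have the same law of direction. The empirical second moment of the $\nabla\phi(V_i)$ has mean squared Frobenius error at most $1/N$. Together with (6), this shows that with probability $1-o(1)$ over the $V_i$, the vector $g$ before projection has law $\mathcal N(0,\Gamma)$, where

$$\Gamma\succeq\rho^{-8}I,\qquad\operatorname{tr}\Gamma\le4\rho^{-4}.$$

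Condition on such $V_i$, and let $\gamma$ be this Gaussian density. The event $\mathcal G=\{|g|\le1/(4\rho)\}$ has probability $1-o(1)$. The projection has no effect when $|g|\le1$, so we treat $g$ as Gaussian.

*Step 2: curvature at the minimizer.* Suppose that a convex function $\Phi$ satisfies

$$\Phi(x)\ge|x|/\rho-\rho/8\quad\text{for all }x,\qquad\Phi(0)\le\rho/8+1.\tag{7}$$

This holds for $\bar F$. It holds for $F$ when $\frac1N\sum_i|\xi_i|\le\rho/8$, which has probability $1-o(1)$.

For $|g|\le1/(2\rho)$, the minimizer of $\Phi-\langle g,\cdot\rangle$ has norm at most $\rho^2$. For these $g$, the conjugate $\Phi^*(g)$ therefore agrees with the $\rho^2$-Lipschitz convex function $\max_{|x|\le\rho^2}(\langle g,x\rangle-\Phi(x))$. By Lemma 5, for $|e|\le1/(4\rho)$,

$$\mathbb E_g\big[(\Phi^*(g+e)+\Phi^*(g-e)-2\Phi^*(g))\mathbf 1_{\mathcal G}\big]\le\rho^6|e|^2.\tag{8}$$

Let $\bar z=(\nabla\bar F)^{-1}(g)$, so that $\nabla^2\bar F^*(g)=A(\bar z)^{-1}$. Letting $e\to0$ in (8), Fatou's lemma gives $\mathbb E[\operatorname{tr}A(\bar z)^{-1}\mathbf 1_{\mathcal G}]\le d\rho^6$. Define

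$$\mathcal X=\{x:\ |\nabla\bar F(x)|\le1/(4\rho),\ A(x)\succeq\rho^{-8}I\}.$$

By Markov's inequality and a change of variables,

$$\int_{\mathcal X}\gamma(\nabla\bar F(x))\det A(x)\,dx=\mathbb P(\bar z\in\mathcal X)\ge\tfrac12.\tag{9}$$

*Step 3: the exact minimizer.* The map $\nabla F$ is a diffeomorphism onto a set containing $\mathbb B/(2\rho)$. Let $z^*=(\nabla F)^{-1}(g)$ and $\gamma_0(g)=\gamma(g)\mathbf 1\{|g|\le1/(2\rho)\}$. Since $g$ is independent of the pairs $(\xi_i,\xi_i')$, changing variables from $g$ to $z^*$ gives

$$\mathbb E\big[\mathsf r(z^*)\mathbf 1\{|g|\le1/(2\rho)\}\big]=\int\mathbb E\big[\mathsf r(x)\,\gamma_0(\nabla F(x))\det\nabla^2F(x)\big]\,dx.\tag{10}$$

Fix $x\in\mathcal X$. We have

$$A^{-1/2}\,\nabla^2F(x)\,A^{-1/2}=\frac1N\sum_{i,k}v(\xi_i,\xi_i',k)\,v(\xi_i,\xi_i',k)^T.$$

Expand the determinant by Cauchy–Binet, and keep only the terms with $d$ distinct indices $i$. By symmetry, the integrand of (10) is at least

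$$\frac{d!\binom Nd}{N^d}\,\det A(x)\;\widetilde{\mathbb E}\big[\mathsf r(x)\,\gamma_0(\nabla F(x))\big].$$

Under $\widetilde{\mathbb E}$, the first $d$ pairs have the law of Lemma 7. The other pairs are independent of them and keep their original law. The first factor is at least $1/2$.

By Chebyshev's inequality, with probability at least $3/4$ over the other pairs,

$$|\nabla F(x)-\nabla\bar F(x)|\le\frac{2d}N+\frac2{\sqrt N}\le3\rho^{-10},$$

whatever the first $d$ pairs are. Since $\Gamma\succeq\rho^{-8}I$, this implies $\gamma_0(\nabla F(x))\ge\gamma(\nabla\bar F(x))/2$. By Lemma 7 and (9), the quantity (10) is at least

$$\frac12\cdot\frac34\cdot\frac12\cdot\frac m{256}\cdot\frac12\ge2c_*m,\qquad c_*=10^{-4}.$$

As $\mathsf r\le m$, we have $\mathsf r(z^*)\ge c_*m$ with probability at least $c_*$.

*Step 4: the computed point.* Suppose that $\mathcal G$ holds and that $F$ satisfies (7). Then $|z^*|\le\rho^2\le\sqrt\kappa$, so $z^*$ is feasible in (3). For small $\sigma$, the point $z$ is thus a $2\kappa^{-8}$-minimizer of $F-\langle g,\cdot\rangle$ on the whole space. For $e=\kappa^{-4}e_k$, both $\langle e,z\rangle$ and $\langle e,z^*\rangle$ lie in

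$$\big[F^*(g)-F^*(g-e)-2\kappa^{-8},\ \ F^*(g+e)-F^*(g)+2\kappa^{-8}\big].$$

By (8), the expected length of this interval on $\mathcal G$ is at most $(\rho^6+4)\kappa^{-8}$. Hence $|z-z^*|\le\kappa^{-3}$ with probability $1-o(1)$.

Condition on $g$, $z$ and the $\xi_i$. The vectors $\xi_i'$ are then independent Gaussians with covariance $H\sin^2\theta\succeq\kappa^{-5}I/4$. So the laws of $(z+\xi_i')_i$ and $(z^*+\xi_i')_i$ differ by at most $N\kappa^{-1/2}=o(1)$ in total variation. Therefore $\mathsf r(z)\ge c_*m$ with probability at least $c_*-o(1)$.

Write $\tilde y_i=\nabla\phi_\sigma(z+\xi_i')$. Since $\lambda^2b^2\ge\sqrt\lambda$, on this event

$$\det\Big(I+\lambda^2\sum_i\Pi_U\tilde y_i\tilde y_i^T\Pi_U\Big)\ge(\lambda^2b^2)^{\mathsf r(z)}\ge\lambda^{c_*m/2}.$$

The points $z+\xi_i'$ do not depend on $\sigma$, and $\phi$ is almost surely differentiable at them. By (6), for small $\sigma$ we have $|y_i-\tilde y_i|\le2/\kappa$ for all $i$ with probability $1-o(1)$. Then

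$$y_iy_i^T\succeq\tfrac12\tilde y_i\tilde y_i^T-4\kappa^{-2}I,\qquad 4\lambda^2N\kappa^{-2}\le\tfrac12.$$

So replacing $\tilde y_i$ by $y_i$ reduces the determinant by a factor of at most $2^m$. The lemma follows with $c=c_*/4$. ∎

***Proof of Proposition 1.*** In the present coordinates, let

$$\widehat M=H^{-1}+\Lambda\sum yy^T,$$

summed over the trials run so far. We must show that $GI\preceq\widehat M\preceq2\kappa I$ at the end. By (6), every $y$ has norm at most $2$, so $\sum|y|^2\le4s\tau N\le\sqrt G$. Hence $\widehat M\preceq(\kappa+\Lambda\sqrt G)I\preceq2\kappa I$.

For the lower bound, divide the trials into $s$ groups of $\tau$, and put $\lambda_k=G^{4^{s-k}}$. Let $m_k$ be the number of eigenvalues of $\widehat M$ below $\lambda_k$ after $k$ groups. If $m_{k-1}=0$, then $m_k=0$. We show that otherwise

$$m_k<n^{-1/s}m_{k-1},\tag{11}$$

unless (6) fails or an event of probability $e^{-n^{1/s}}$ occurs. Since $m_0\le n$, this gives $m_s=0$, which is the lower bound.

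Fix $k$ and write $\lambda=\lambda_k$, so that $\lambda_{k-1}=\lambda^4\le\Lambda$. Let $\widehat M_0\succeq I$ be the matrix at the start of group $k$. Let $Y$ be the running sum of $yy^T$ within this group. We use the determinant of

$$Q=\widehat M_0+\lambda^3Y\preceq\widehat M$$

as a potential. All but $m_{k-1}$ eigenvalues of $\widehat M_0$ are at least $\lambda^4$. Hadamard's inequality in its eigenbasis gives

$$\frac{\det Q}{\det\widehat M_0}\le(1+\lambda^3\sqrt G)^{m_{k-1}}\exp(\sqrt G/\lambda)\le\lambda^{5m_{k-1}}.\tag{12}$$

Before each trial, let $U$ be the span of the eigenvectors of $\widehat M$ with eigenvalue below $\lambda$. Then $\dim U\ge m_k$, and $U$ satisfies the hypothesis of Lemma 1. Moreover,

$$Q^{-1}\succeq\widehat M^{-1}\succeq\Pi_U/\lambda .$$

Let $Y'$ be the matrix whose columns are the new vectors $y_i$. The trial multiplies $\det Q$ by

$$\det(I+\lambda^3Y'^TQ^{-1}Y')\ge\det(I+\lambda^2Y'^T\Pi_UY').$$

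By Lemma 1, with conditional probability at least $c$ this factor is at least $\lambda^{c\dim U}$. Call such a trial successful.

For large $C_1$, the Chernoff bound gives more than $5n^{1/s}/c$ successful trials in the group, except with probability $e^{-n^{1/s}}$. If (11) were false, they would multiply $\det Q$ by more than $\lambda^{5m_{k-1}}$. This contradicts (12). ∎

***Proof of Lemma 4.*** Let $\phi$ be the gauge and $\pi\propto e^{-\phi}$. Then $\phi$ is $1$-Lipschitz and $\mathbb E_\pi|X|^2\le R^2d(d+1)$. For $0<\beta\le1$, consider the chain

$$X_{j+1}=X_j-\beta\nabla\phi(X_j)+\sqrt{2\beta}\,\zeta_j,$$

where $X_0$ and the $\zeta_j$ are independent standard Gaussian vectors. By the analysis of subgradient Langevin dynamics in [10, Section 4.1], if $j$ is uniform on $\{1,\dots,T\}$, then

$$\mathrm{KL}(\mathrm{law}(X_j)\,\|\,\pi)=O\Big(\frac{d+\mathbb E_\pi|X|^2}{\beta T}+\beta\Big).$$

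By Pinsker's inequality, total variation $\nu/2$ is reached with $T$ and $1/\beta$ polynomial in $d$, $R$ and $1/\nu$.

We store a rounding of the current point and replace the gradient by finite differences. By Lemma 5, with $O(\log(dR/\nu))$ bits of precision, all transition means are correct within $\nu\sqrt\beta/(10T)$, except with probability $\nu/10$. The Gaussian transitions can then be coupled step by step with those of the exact chain, with further failure probability at most $\nu/10$.

Finally, if $X\sim\pi$ and $u$ is uniform on $[0,1]$, then $u^{1/d}X/\phi(X)$ is uniform in the body. Except with probability $\nu/5$, both $u$ and $\phi(X)$ are at least $\nu/10$. This point can then be computed to accuracy $2^{-k}$ at the stated precision. ∎
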